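# Variational Inequalities and Fixed Points for Explicitly Quasi-convex Functions on Interval Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Browder–Minty existence theorem on every compact interval space. It applies to quasi-monotone bifunctions that vanish on the diagonal, are upper semi-continuous along intervals in the first variable, and are lower semi-continuous and explicitly quasi-convex in the second. The intervals need only be connected. We also prove Ky Fan's inequality, for functions with the same properties in the second variable, on compact interval spaces that satisfy a nondegeneracy condition. An example shows that this condition cannot be omitted. Applications include Nash equilibria on such spaces and, under a separation condition, Schauder's theorem. In particular, every compact convex metric space in the sense of Takahashi is an absolute retract.

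## 1. Introduction and Preliminaries

Wu [28] discovered that connectedness can replace convexity in the minimax theorem. Stachó [24] introduced interval spaces for this purpose, and the theory was developed by König [19], Chang, Wu, and Wang [9], Greco and Horvath [15], and others. A recent geodesic version is in [30].

Chang, Wu, and Wang also applied the method to fixed points and to the abstract variational inequality

$$\text{find } x^*\in X \text{ such that } \varphi(x^*,y)\ge 0 \text{ for all } y\in X. \tag{1.1}$$

(Our sign convention is opposite to theirs.) Their Theorem 3.1 is deduced from a minimax equality, so it imposes convexity or connectedness in *both* variables. This excludes, in general, the basic example $\varphi(x,y)=\langle Ax,y-x\rangle$ with $A$ monotone.

In linear spaces, convexity in $y$ suffices, both in the monotone theory [5–8, 16] and in Ky Fan's inequality [13]. The nonlinear versions of these results known to us use additional structure, such as contractible hulls [17], continuously varying geodesics [10], or separation by half-spaces [27].

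We show that this structure can be replaced by *explicit* quasi-convexity in $y$. Every convex function has this property, and it is already the standard hypothesis in the linear monotone theory [5, 6]. For $\varphi(x,\cdot)$ lower semi-continuous and explicitly quasi-convex, with $\varphi(x,x)=0$, we obtain the following results.

* If $\varphi$ is quasi-monotone and upper semi-continuous along intervals in $x$, then (1.1) is solvable on **every** compact interval space (Theorem 3.1).
* If $\varphi$ is upper semi-continuous in $x$, then (1.1) is solvable without monotonicity on every *nondegenerate* compact interval space (Theorem 2.4).

The intervals need not be arcs, closed, or convex, and they need not depend continuously on their endpoints. Examples show that "explicitly" cannot be deleted from either result, and that "nondegenerate" cannot be deleted from the second. Since our quasi-convexity hypothesis is stronger than that of [9], our results do not contain the theorems of that paper. Section 4 gives fixed point and coincidence theorems.

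All spaces are nonempty and Hausdorff, and all functions are real valued unless another range is indicated.

**DEFINITION 1.1** [24]. An *interval space* is a topological space $X$ in which each pair $a,b$ is assigned a connected set $[a,b]=[b,a]$ containing $a$ and $b$.

We use only one consequence of connectedness. It is convenient to isolate it, because it passes to products.

**DEFINITION 1.2.** A *weak interval space* is a topological space $X$ in which each ordered pair $a,b$ is assigned a set $]a,b[\ \subset X$ such that

$$]a,a[\ =\{a\},\qquad a\in\overline{]a,b[}.$$

In such a space we write $[a,b]=\{a,b\}\,\cup\ ]a,b[$. A set $K$ is *W-convex* if $[a,b]\subset K$ for all $a,b\in K$. The smallest closed W-convex set containing $A$ is denoted by $\overline{\rm co}\,A$.

A nonempty W-convex subset is again a weak interval space. So is a finite product, with $]a,b[\ =\prod_i\,]a_i,b_i[$.

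**PROPOSITION 1.1.** *An interval space becomes a weak interval space on putting $]a,a[\ =\{a\}$ and $]a,b[\ =[a,b]\setminus\{a,b\}$ for $a\ne b$.*

*Proof.* If $a\neq b$ and $a\notin\overline{]a,b[}$, then $\{a\}$ is open and closed in the connected set $[a,b]$. This is impossible. ∎

**DEFINITION 1.3.** A function $u$ on a weak interval space is *quasi-convex* if

$$u(w)\le\max\{u(a),u(b)\}\qquad\text{for all } a,b \text{ and all } w\in\ ]a,b[.$$

It is *explicitly quasi-convex* if, in addition, the inequality is strict whenever $u(a)\ne u(b)$. It is *strictly quasi-convex* if the inequality is strict whenever $a\ne b$. We write $\mathscr E(X)$ for the set of continuous explicitly quasi-convex functions.

**PROPOSITION 1.2.** *A function $u$ is explicitly quasi-convex if and only if the following hold whenever $r\in\mathbb R$, $u(a)\le r$, $u(b)\le r$, and $w\in\ ]a,b[$:*

(i) *$u(w)\le r$;*

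(ii) *$u(w)<r$ if $u(a)<r$ or $u(b)<r$.*

*Explicit quasi-convexity is preserved by adding constants, multiplying by positive constants, and taking a pointwise supremum that is attained at every point.*

*Proof.* Necessity follows by considering the cases $u(a)=u(b)$ and $u(a)\ne u(b)$. For sufficiency take $r=\max\{u(a),u(b)\}$. For a supremum, apply (i) and (ii) to a member of the family that attains the supremum at $w$. The other assertions are clear. ∎

**DEFINITION 1.4.** Let $X$ be a compact weak interval space. Let $\mathscr A(X)$ consist of the functions $p\in C(X)$ for which there is a countable set $\mathscr U\subset\mathscr E(X)$ with this property: $p(a)=p(b)$ whenever every member of $\mathscr U$ is constant on $[a,b]$. We call $X$ *nondegenerate* if $\mathscr A(X)=C(X)$.

**PROPOSITION 1.3.** *A compact weak interval space $X$ is nondegenerate in each of the following cases:*

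(i) *$\mathscr E(X)$ separates the points of $X$;*

(ii) *$X$ carries a continuous strictly quasi-convex function;*

(iii) *$X$ is metrizable, and for all $a\ne b$ some member of $\mathscr E(X)$ is nonconstant on $[a,b]$;*

(iv) *$X$ is a finite product of nondegenerate spaces.*

*Proof.* The set $\mathscr A(X)$ is a uniformly closed algebra containing the constants and $\mathscr E(X)$. Thus (i) follows from the Stone–Weierstrass theorem.

In (ii), let $\mathscr U$ consist of the given function. In (iii), let $\mathscr U$ be a countable uniformly dense subset of $\mathscr E(X)$. In both cases, if all members of $\mathscr U$ are constant on $[a,b]$, then $a=b$.

In (iv), the projection $\pi_i$ maps $]a,b[$ onto $]a_i,b_i[$. Composition with $\pi_i$ therefore maps $\mathscr E(X_i)$ into $\mathscr E(X)$ and $\mathscr A(X_i)$ into $\mathscr A(X)$. Apply the Stone–Weierstrass theorem again. ∎

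## 2. Minimax Inequalities

We begin with the intersection theorem on which the monotone theory rests.

**THEOREM 2.1.** *Let $X$ be a compact weak interval space. Let $u_1,\dots,u_n$ be lower semi-continuous explicitly quasi-convex functions satisfying the following conditions:*

(i) *$\min_i u_i(x)\le0$ for every $x\in X$;*

(ii) *for each $j$ there is $x_j\in X$ with $u_i(x_j)\le0$ for all $i\ne j$.*

*Then $\min_{x\in X}\max_i u_i(x)\le0$.*

*Proof.* The minimum exists by compactness. Suppose that it is positive. For $1\le k\le n$ put

$$K_k=\{x\in X: u_i(x)\le0 \text{ for all } i>k\}.$$

These sets are compact and W-convex, they increase with $k$, and $K_n=X$. Write $x\preceq_k x'$ if $u_i(x)\le u_i(x')$ for all $i\le k$. We construct points $w_k\in K_k$ such that

$$x\in K_k,\quad x\preceq_k w_k\quad\Longrightarrow\quad u_i(x)>0\ \text{ for all } i\le k. \tag{2.1}$$

For $k=n$ and $x=w_n$, this contradicts (i).

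By our supposition $u_1>0$ on $K_1$, so we may take $w_1=x_1$. Suppose that $w_k$ has been found, with $k<n$. Replace it by a minimizer of $u_1+\dots+u_k$ on the compact set $\{x\in K_k:x\preceq_k w_k\}$. Then (2.1) still holds, and moreover

$$x\in K_k,\quad x\preceq_k w_k\quad\Longrightarrow\quad u_i(x)=u_i(w_k)\ \text{ for all } i\le k. \tag{2.2}$$

Consider the compact set

$$B=\Big\{x\in K_{k+1}: x\preceq_k w_k,\ \min_{i\le k}u_i(x)\le0\Big\}.$$

It contains $x_{k+1}$, since $u_i(w_k)>0$ for $i\le k$. Let $b$ minimize $u_{k+1}$ on $B$. By (2.1), $B$ misses $K_k$, and hence

$$u_{k+1}(b)>0\ge u_{k+1}(w_k).$$

Choose $j\le k$ with $u_j(b)\le0$, and choose any $w_{k+1}\in\ ]w_k,b[$. Then $w_{k+1}\in K_{k+1}$, and explicit quasi-convexity gives

$$w_{k+1}\preceq_k w_k,\qquad u_j(w_{k+1})<u_j(w_k),\qquad u_{k+1}(w_{k+1})<u_{k+1}(b).$$

Now let $x\in K_{k+1}$ satisfy $x\preceq_{k+1}w_{k+1}$. Then $x\preceq_k w_k$. Since $u_{k+1}(x)<u_{k+1}(b)$, we have $x\notin B$, so $u_i(x)>0$ for all $i\le k$. Since $u_j(x)<u_j(w_k)$, (2.2) shows that $x\notin K_k$, so $u_{k+1}(x)>0$. This is (2.1) for $k+1$. ∎

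*Remark.* For distance functions of compact convex sets with convex union in a normed space, Theorem 2.1 is the intersection theorem of Klee [18] and Berge [4]. The usual proof separates two convex sets by a hyperplane, which is not available here. Related strict inequalities at intermediate points were used for the minimax equality by Simons [23].

**COROLLARY 2.2.** *Let $X$ be a compact weak interval space, and let $g:X\times X\to\mathbb R$ satisfy the following conditions:*

(i) *$g(a,\cdot)$ is lower semi-continuous and explicitly quasi-convex for every $a$;*

(ii) *$\min_{a\in A}g(a,x)\le0$ for every nonempty finite $A\subset X$ and every $x\in\overline{\rm co}\,A$.*

*Then some $x^*\in X$ satisfies $g(a,x^*)\le0$ for all $a\in X$.*

*Proof.* We claim that $\overline{\rm co}\,A$ contains a point $x$ with $g(a,x)\le0$ for all $a\in A$. For singletons this follows from (ii). For larger $A$, apply Theorem 2.1 on $\overline{\rm co}\,A$, using induction on $|A|$ to obtain the points $x_j$. The closed sets $\{x:g(a,x)\le0\}$ thus have the finite intersection property, and $X$ is compact. ∎

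*Remark.* This is an interval-space counterpart of the geometric principle of Granas and Lassonde [14]; see also [20].

For Ky Fan's inequality we need a selection lemma. Let $T$ be a topological space. Call $G:T\times X\to\mathbb R$ *admissible* if it is jointly lower semi-continuous, each $G(\cdot,x)$ is continuous, and each $G(t,\cdot)$ is explicitly quasi-convex and takes a negative value.

**LEMMA 2.3.** *Let $X$ be a compact weak interval space, $G$ an admissible function, and $\mathscr U\subset\mathscr E(X)$ a countable set. Then there is a mapping $\Phi:T\to2^X$ with closed graph and nonempty W-convex values such that, for every $t$,*

(i) *$G(t,x)\le0$ for all $x\in\Phi(t)$;*

(ii) *every member of $\mathscr U$ is constant on $\Phi(t)$.*

*If a continuous mapping $p$ from $X$ to a topological space is constant on each $\Phi(t)$, then $t\mapsto p(\Phi(t))$ is continuous.*

*Proof.* Since $X$ is compact, the projection $T\times X\to T$ is closed. Fix $u\in\mathscr E(X)$ and put

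$$m(t)=\min\{u(x):G(t,x)\le0\}.$$

The set $\{t:m(t)\le r\}$ is the projection of the closed set $\{(t,x):G(t,x)\le0,\ u(x)\le r\}$. Hence $m$ is lower semi-continuous.

Fix $t$ and $\varepsilon>0$. Let $a$ attain $m(t)$, and choose $b$ with $G(t,b)<0$. By Proposition 1.2, $G(t,\cdot)<0$ on $]a,b[$. Since $a$ lies in the closure of this set and $u$ is continuous, there is a point $w$ with

$$G(t,w)<0,\qquad u(w)<m(t)+\varepsilon. \tag{2.3}$$

For $t'$ near $t$ we still have $G(t',w)<0$, and so $m(t')<m(t)+\varepsilon$. Thus $m$ is continuous. Together with (2.3) and Proposition 1.2, this shows that

$$\max\{G(t,x),\ u(x)-m(t)-\varepsilon\}$$

is again admissible.

We may assume that $\mathscr U\neq\varnothing$. List its members as $u_1,u_2,\dots$, each occurring infinitely often. Starting with $G_0=G$, define

$$m_k(t)=\min\{u_k(x):G_{k-1}(t,x)\le0\},$$

$$G_k(t,x)=\max\{G_{k-1}(t,x),\ u_k(x)-m_k(t)-1/k\}.$$

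Every $G_k$ is admissible. Put $\Phi(t)=\{x:G_k(t,x)\le0\text{ for all }k\}$. This is a decreasing intersection of nonempty compact W-convex sets, and the graph of $\Phi$ is closed. Assertion (i) is clear. On $\Phi(t)$ we have $m_k(t)\le u_k\le m_k(t)+1/k$ for every $k$, which gives (ii).

Finally, if $C$ is closed, then $\{t:p(\Phi(t))\in C\}$ is the projection of the intersection of the graph of $\Phi$ with $T\times p^{-1}(C)$. It is therefore closed. ∎

*Remark.* The continuity of $m$ under strict feasibility is a classical argument of parametric optimization [2]. A precedent for drawing global topological conclusions from explicit quasi-convexity is Benoist's theorem [3] on the contractibility of efficient sets in linear spaces.

**THEOREM 2.4.** *Let $X$ be a nondegenerate compact weak interval space and $r\in\mathbb R$. Let $f,g:X\times X\to\mathbb R$ satisfy the following conditions:*

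(i) *$f\le g$, and $f(x,x)\ge r$ for every $x$;*

(ii) *$f(x,\cdot)$ is lower semi-continuous and explicitly quasi-convex for every $x$;*

(iii) *$g(\cdot,y)$ is upper semi-continuous for every $y$.*

*Then some $x^*\in X$ satisfies $g(x^*,y)\ge r$ for all $y\in X$. Consequently,*

$$\sup_{x\in X}\inf_{y\in X}g(x,y)\ge\inf_{x\in X}f(x,x).$$

*Proof.* Suppose that there is no such $x^*$. Then finitely many open sets $O_i=\{x:g(x,y_i)<r\}$, $1\le i\le n$, cover $X$. Choose a partition of unity $p=(p_1,\dots,p_n)$ with closed supports $C_i\subset O_i$. It maps $X$ into the standard simplex $\Delta$. Put $I(x)=\{i:x\in C_i\}$.

Fix $x$. For $i\in I(x)$ we have $f(x,y_i)<r\le f(x,x)$. Subtracting a suitable constant from $f(x,\cdot)$, we obtain a function $v$ with $v(x)>0$ and $v(y_i)<0$ for all $i\in I(x)$. For $x'$ in a neighborhood of $x$ we have $v(x')>0$ and $I(x')\subset I(x)$. Compactness therefore gives lower semi-continuous explicitly quasi-convex functions $v_1,\dots,v_l$ with the following property:

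$$\text{for each } x \text{ there is } j \text{ with } v_j(x)>0 \text{ and } v_j(y_i)<0 \text{ whenever } p_i(x)>0. \tag{2.4}$$

Take $M>n\max_{i,j}|v_j(y_i)|$. For $\lambda\in\Delta$ put

$$h_j(\lambda)=M\sum_{i:\,v_j(y_i)\ge0}\lambda_i,\qquad G(\lambda,x)=\max_j\{v_j(x)-h_j(\lambda)\}.$$

Given $\lambda$, choose $i$ with $\lambda_i\ge1/n$. For each $j$, either $v_j(y_i)<0\le h_j(\lambda)$, or $h_j(\lambda)\ge M/n>v_j(y_i)$. Hence $G(\lambda,y_i)<0$, and $G$ is admissible.

By nondegeneracy, there is one countable set $\mathscr U$ that serves for all of $p_1,\dots,p_n$ in Definition 1.4. Let $\Phi$ be given by Lemma 2.3. Its values are W-convex, so $p$ is constant on each of them. Thus $\lambda\mapsto p(\Phi(\lambda))$ is a continuous self-mapping of $\Delta$. Brouwer's theorem gives $\lambda\in\Delta$ and $x\in\Phi(\lambda)$ with $p(x)=\lambda$.

For this $x$, take $j$ as in (2.4). Then $h_j(\lambda)=0$ and $v_j(x)>0$, which contradicts $G(\lambda,x)\le0$. ∎

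**COROLLARY 2.5.** *Let $X_1,\dots,X_n$ be nondegenerate compact weak interval spaces, and let $X=\prod_i X_i$. Let $f_i:X\to\mathbb R$ be continuous and explicitly quasi-convex in the $i$th variable. Then there is a Nash equilibrium, that is, a point $x^*$ with*

$$f_i(x^*)\le f_i(y_i,x^*_{-i})\qquad\textit{for all } i \textit{ and all } y_i\in X_i.$$

*Proof.* The functions $m_i(x)=\min_{y_i}f_i(y_i,x_{-i})$ are continuous. Put

$$f(x,y)=\max_i\{f_i(y_i,x_{-i})-m_i(x)\}.$$

This function is continuous, nonnegative, and explicitly quasi-convex in $y$. Also $\min_y f(x,y)=0$ for every $x$. Proposition 1.3(iv) and Theorem 2.4 with $g=f$ give $\min_x f(x,x)=0$. Any minimizer is an equilibrium. ∎

*Remark.* By Proposition 1.3(ii), nondegeneracy is automatic when each $f_i$ is strictly quasi-convex in the $i$th variable. For such continuous losses, Nash's theorem holds on arbitrary compact interval spaces and for any finite number of players.

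**EXAMPLE 2.6.** *Quasi-convexity does not suffice in Theorem 2.4.* Let $y_1,y_2,y_3$ be equally spaced on the unit circle $X$. For $a,b\ne y_1$, let $[a,b]$ be the arc that avoids $y_1$. Let $[y_1,b]=[b,y_1]$ be a shortest arc. The function $\langle y_1,\cdot\rangle$ is strictly quasi-convex, so $X$ is nondegenerate.

Let $P(x)$ be the shortest closed arc containing the one or two points $y_i$ with $\langle x,y_i\rangle<0$. It is W-convex and omits $x$, and each set $\{x:y\in P(x)\}$ is open. Let $f(x,y)=g(x,y)$ equal $-1$ for $y\in P(x)$ and $0$ otherwise. With $r=0$, all hypotheses hold except explicitness, and the conclusion fails.

## 3. Applications to Variational Inequalities

In the next theorem no nondegeneracy is assumed. Call $x\in K$ an *inner point* of a set $K\subset X$ if $]x,y[$ meets $K$ for every $y\in X$.

**THEOREM 3.1.** *Let $X$ be a weak interval space, and let $\varphi:X\times X\to\mathbb R$ vanish on the diagonal and satisfy the following conditions:*

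(i) *$\varphi$ is quasi-monotone, that is, $\varphi(x,y)>0$ implies $\varphi(y,x)\le0$;*

(ii) *$\varphi(x,\cdot)$ is lower semi-continuous and explicitly quasi-convex for every $x$;*

(iii) *the restriction of $\varphi(\cdot,y)$ to $[x,y]$ is upper semi-continuous for all $x,y$;*

(iv) *there is a nonempty compact W-convex set $K$ such that every $x\in K$ either is an inner point of $K$ or satisfies $\varphi(x,y)<0$ for some $y\in K$.*

*Then some $x^*\in K$ satisfies $\varphi(x^*,y)\ge0$ for all $y\in X$. If $X$ is compact, (iv) holds with $K=X$.*

*Proof.* We first find $x^*\in K$ and a neighborhood $V$ of $x^*$ in $K$ such that

$$\varphi(w,x^*)\le0\qquad\text{for all } w\in V. \tag{3.1}$$

If the restriction of $\varphi$ to $K\times K$ satisfies condition (ii) of Corollary 2.2, that corollary gives (3.1) with $V=K$.

Otherwise there are a nonempty finite $A\subset K$ and a point $x^*\in\overline{\rm co}\,A$ with $\varphi(a,x^*)>0$ for all $a\in A$. The set

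$$V=\{w\in K:\varphi(a,w)>0\text{ for all }a\in A\}$$

is then a neighborhood of $x^*$ in $K$. For $w\in V$, condition (i) shows that the closed W-convex set $\{y:\varphi(w,y)\le0\}$ contains $A$. It therefore contains $x^*$, and (3.1) holds in this case too.

Now let $y\in K$ and $w\in V\,\cap\ ]x^*,y[$. If $\varphi(w,y)<0$, then (3.1) and Proposition 1.2 give $\varphi(w,w)<0$, which is false. Hence $\varphi(w,y)\ge0$. Since $]x^*,y[\ \subset K$, the point $x^*$ lies in the closure of the set of these $w$. Condition (iii) yields

$$\varphi(x^*,y)\ge0\qquad\text{for all } y\in K. \tag{3.2}$$

By (iv), $x^*$ is an inner point of $K$. Suppose that $\varphi(x^*,y)<0$ for some $y\in X$. Since $\varphi(x^*,x^*)=0$, the function $\varphi(x^*,\cdot)$ is negative on $]x^*,y[$. This set meets $K$, contrary to (3.2). ∎

*Remark.* Take a closed convex subset of a reflexive Banach space with the weak topology, and let $\varphi(x,y)=\langle Ax,y-x\rangle$. Theorem 3.1 then gives the theorem of Browder [8] and Hartman and Stampacchia [16] for monotone, hemicontinuous, coercive $A$. For bifunctions on linear spaces, compare [5–7]. The alternative leading to (3.1) is due to Aussel and Hadjisavvas [1], and the passage to (3.2) is Minty's device. The new ingredient, which removes the linear structure, is Theorem 2.1.

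**COROLLARY 3.2.** *Let $X$ be a compact weak interval space and $h:X\to\mathbb R$ a lower semi-continuous function. Let $\varphi$ vanish on the diagonal and satisfy the following conditions for all $x,y$:*

(i) *$\varphi(x,y)+\varphi(y,x)\le0$;*

(ii) *$\varphi(x,\cdot)+h$ is lower semi-continuous and explicitly quasi-convex;*

(iii) *the restriction of $\varphi(\cdot,y)$ to $[x,y]$ is upper semi-continuous.*

*Then some $x^*\in X$ satisfies $\varphi(x^*,y)\ge h(x^*)-h(y)$ for all $y\in X$.*

*Proof.* Apply Theorem 3.1 to $\varphi(x,y)+h(y)-h(x)$. ∎

*Remark.* This is the mixed inequality of Mosco [21]. In contrast with [9, Corollary 3.2], no convexity is required in the first variable.

For the next two examples, let $D$ be the closed unit disc and $S^1$ its boundary. On $D\times S^1$ put $\pi(z,e)=z$ and

$$\varphi\big((z,e),(z',e')\big)=\langle e,z'-z\rangle.$$

Suppose that $X\subset D\times S^1$ is compact, that $\pi(X)=D$, and that $e=z$ whenever $(z,e)\in X$ and $|z|=1$. Then (1.1) has no solution in $X$. Indeed, testing a solution $(z,e)$ with $z'=-e$ would force $z=-e$.

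If the fibers of $\pi:X\to D$ are connected, then so are the preimages of connected sets, because $\pi$ is closed.

**EXAMPLE 3.3.** *Quasi-convexity does not suffice in Theorem 3.1, even for a continuous monotone $\varphi$.* Let

$$X=\{(re,e):0\le r\le1,\ e\in S^1\},$$

and let $[a,b]$ be the preimage in $X$ of the closed segment from $\pi(a)$ to $\pi(b)$. This is a compact interval space, and each $\varphi(x,\cdot)$ is quasi-convex. For $x=(re,e)$ and $x'=(r'e',e')$,

$$\varphi(x,x')+\varphi(x',x)=-(r+r')(1-\langle e,e'\rangle)\le0.$$

Nevertheless (1.1) has no solution.

**EXAMPLE 3.4.** *Neither quasi-monotonicity in Theorem 3.1 nor nondegeneracy in Theorem 2.4 can be omitted.* We adapt a classical example on set-valued mappings (cf. [22]). Let

$$X=\{(z,e)\in D\times S^1:\langle z,e\rangle\ge2|z|^2-|z|\}.$$

The fiber over $0$ is the whole circle. The fiber over $z\ne0$ is the arc with center $z/|z|$ and half-angle $\arccos(2|z|-1)$. The fibers are thus connected and vary continuously in the Hausdorff metric.

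If $\pi(a)=\pi(b)$, let $[a,b]$ be their common fiber. Otherwise, let it consist of $a$, $b$, and the preimage of the *open* segment between $\pi(a)$ and $\pi(b)$. That preimage is connected, and its closure contains $a$ and $b$ by continuity of the fibers. Hence $X$ is a compact interval space.

Every affine function of $z$ is explicitly quasi-convex on $X$. Thus $\varphi$ is continuous, vanishes on the diagonal, and is explicitly quasi-convex in its second variable, while (1.1) has no solution. On this space the monotone theorem holds although Ky Fan's inequality fails.

## 4. Applications to Fixed Point and Coincidence Problems

The circle of Example 2.6 shows that nondegeneracy does not imply the fixed point property. Call $X$ *strongly separated* if for every ordered pair $a\ne b$ there is $u\in\mathscr E(X)$ with $u(a)<u(b)$. Compact convex subsets of locally convex spaces have this property.

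**THEOREM 4.1.** *Let $X$ be a strongly separated compact weak interval space. Then*

(i) *every continuous mapping $S:X\to X$ has a fixed point;*

(ii) *if $X$ is metrizable, then $X$ and all its nonempty closed W-convex subsets are absolute retracts.*

*Proof.* (i) Suppose that $S$ has no fixed point. By strong separation and compactness, there are $u_1,\dots,u_l\in\mathscr E(X)$ such that the continuous function

$$f(x,y)=\max_j\{u_j(y)-u_j(Sx)\}$$

has a positive minimum $r$ on the diagonal. By Proposition 1.3(i) and Theorem 2.4, some $x^*$ satisfies $f(x^*,y)\ge r$ for all $y$. But $f(x^*,Sx^*)=0$, a contradiction.

(ii) The hypotheses pass to nonempty closed W-convex subsets, so it suffices to treat $X$. Choose a uniformly dense sequence $(u_k)$ in $\{u\in\mathscr E(X):|u|\le1\}$. For $a\ne b$, some $k$ satisfies $u_k(a)<u_k(b)$. We may therefore identify $X$ with a closed subset of the Hilbert cube $Q=[-1,1]^{\mathbb N}$ by setting $x_k=u_k(x)$.

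For $z\in Q$ and $x\in X$ put

$$\rho(z,x)=\max_k\,2^{-k}\max\{x_k-z_k,0\},\qquad \delta(z)=\min_{x\in X}\rho(z,x).$$

The maximum over $k$ is attained, and both functions are continuous. By Proposition 1.2, $\rho(z,\cdot)$ is explicitly quasi-convex. For $z\in X$ we have $\rho(z,x)=0$ if and only if $x=z$. In particular, $\delta$ vanishes on $X$.

We may assume that $T=Q\setminus X$ is nonempty. Fix a compatible metric on $Q$. The function

$$G(z,x)=\rho(z,x)-\delta(z)-\operatorname{dist}(z,X)$$

is admissible on $T\times X$. Apply Lemma 2.3 with $\mathscr U=\{u_k\}$. The values of $\Phi$ are single points, so we obtain a continuous mapping $s:T\to X$ with

$$\rho(z,s(z))\le\delta(z)+\operatorname{dist}(z,X).$$

Extend $s$ by the identity on $X$. If a sequence $z^{(n)}\in T$ converges to $a\in X$, then $\rho(z^{(n)},s(z^{(n)}))\to0$. Every cluster point $x$ of $s(z^{(n)})$ thus satisfies $\rho(a,x)=0$, and so equals $a$. By compactness, $s(z^{(n)})\to a$. Hence $s$ is a retraction of $Q$ onto $X$, and $X$ is an absolute retract. ∎

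*Remark.* In the situation of (ii), the sets $\overline{\rm co}\,A$ with $A\ne\varnothing$ are contractible. The structure that Horvath [17] takes as a hypothesis is here a conclusion.

**COROLLARY 4.2.** *Let $X$ be a strongly separated compact metrizable weak interval space, $Y$ a topological space, and $S:X\to Y$ a continuous mapping. Let $F:X\to2^Y$ satisfy the following conditions:*

(i) *$F$ has closed graph;*

(ii) *$S^{-1}F(x)$ is nonempty and W-convex for every $x$.*

*Then $S(x^*)\in F(x^*)$ for some $x^*\in X$.*

*Proof.* The mapping $x\mapsto S^{-1}F(x)$ has closed graph. By Theorem 4.1, its domain and its values are compact absolute retracts, and hence acyclic. The Eilenberg–Montgomery theorem [11] states that a self-correspondence of a compact metrizable absolute retract with closed graph and nonempty acyclic values has a fixed point. ∎

*Remark.* With $Y=X$ and $S$ the identity, this is Kakutani's theorem for these spaces. It does not require W-convexity of the complements of inverse images, as [9, Theorem 4.1] does.

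Takahashi [25] calls a metric space $X$ *convex* if there is a mapping $W:X\times X\times[0,1]\to X$, not assumed continuous, with

$$d(p,W(a,b,\lambda))\le\lambda\, d(p,a)+(1-\lambda)\,d(p,b) \tag{4.1}$$

for all $p,a,b,\lambda$.

**COROLLARY 4.3.** *Every compact convex metric space in the sense of Takahashi is an absolute retract. In particular, it has the fixed point property for continuous mappings.*

*Proof.* Put $]a,b[\ =\{W(a,b,\lambda):0<\lambda<1\}$. Taking $p=a$ in (4.1) shows that $X$ is a weak interval space. By (4.1), every function $d(p,\cdot)$ lies in $\mathscr E(X)$. Since $d(a,a)<d(a,b)$ for $a\ne b$, the space is strongly separated. Apply Theorem 4.1. ∎

*Remark.* Takahashi [25] treated nonexpansive mappings. Talman [26] obtained a theorem of Schauder type under a stronger, continuous convex structure. Corollary 4.3 uses only (4.1). Our last example shows that, unlike in the linear theory, the space itself must be compact.

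**EXAMPLE 4.4.** *A convex metric space can have a continuous self-mapping with compact image and no fixed point.*

Given a metric space $Z$, let $Z'$ be the set of probability measures on $Z$ supported on at most two points. Thus $Z'$ consists of $Z$ and one open segment for each pair of distinct points. On the closed segment joining $a$ and $b$, put $d(\mu,\nu)=|\mu(a)-\nu(a)|\,d(a,b)$. For all other pairs, put $d(\mu,\nu)=\iint d(x,y)\,d\mu(x)\,d\nu(y)$.

To see that this is a metric, give each segment an orientation from $a$ to $b$ and an independent uniform random variable $\omega\in[0,1]$. For $\mu$ on that segment, let $\xi_\mu=a$ if $\omega\le\mu(a)$ and $\xi_\mu=b$ otherwise. Then $d(\mu,\nu)=\mathbb E\,d(\xi_\mu,\xi_\nu)$ in all cases.

Let $X_0=S^1$, $X_{n+1}=X_n'$, and $X=\bigcup_n X_n$. For $a,b\in X$, take the least $n$ with $a,b\in X_n$, and put

$$W(a,b,\lambda)=\lambda\delta_a+(1-\lambda)\delta_b\in X_{n+1},$$

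where $\delta_a$ is the unit mass at $a$. Inequality (4.1) holds for $p$ on this segment by convexity of the absolute value, and it holds with equality for all other $p\in X_{n+1}$. For $p\in X_{m+1}$ with $m\ge n+1$, the restriction of $d(p,\cdot)$ to $X_m$ is a convex combination of functions $d(q,\cdot)$ with $q\in X_m$. By induction, (4.1) holds for every $p$.

A point $\lambda\delta_a+(1-\lambda)\delta_b$ of $X_{n+1}\setminus X_n$ has distance at least $\min\{\lambda,1-\lambda\}\,d(a,b)$ from $X_n$ and from every other segment added at that stage. Hence each $X_n$ is closed in $X$, and $X_{n+1}\setminus X_n$ is an $F_\sigma$ set that is a topological sum of open arcs. The countable closed sum theorem for covering dimension gives $\dim X\le1$. In a metric space of dimension at most one, every continuous mapping from a closed subset to $S^1$ extends to the whole space (see [12] for both facts). So there is a retraction $s:X\to S^1$, and $x\mapsto-s(x)$ is the required mapping.
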